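# The Quality of the Semidefinite Bound for Quadratic Optimization on Joins of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite bound on the minimum of a quadratic form over $\{-1,1\}^n$. Its worst ratio over forms supported on a graph $G$ is the Grothendieck constant $K(G)$. It is known that $K(G)=O(\log\theta)$, where $\theta$ is the Lovász number of the complement, and the converse was recently disproved. We determine, up to an absolute constant factor, the Grothendieck constant of the join of any two graphs, in terms of the constant of one of them and a spectral parameter of the other. It follows that adding $O(\log^2\theta)$ universal vertices to any graph makes the converse true, and that this order cannot be reduced. We also obtain a lower estimate for graphs of minimum degree at least $\delta n$, which is sharp for $\delta\ge1/2$. We prove the converse for vertex-transitive graphs whose normalized second eigenvalue is $O(1/\log\theta)$. Finally, every form in $o(\theta/\log\theta)$ variables can be approximately simulated on the join of $G$ with itself.

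**Keywords:** Bounds, quadratic optimization, Grothendieck constant, Lovász number, graph join.

## 1 Outline

Section 2 defines the quality of the bound, reviews earlier work and states the theorems. Section 3 collects the properties of the graph parameters that we need. Section 4 proves the formula for joins, first from below and then from above. Section 5 extends the method to dense graphs, to expanding graphs and to the embedding of arbitrary forms. Section 6 lists what remains open.

## 2 Introduction

Let $Q$ be a real symmetric matrix, and let $f_{min}$ be the value of the problem

$$\min\ x^TQx\qquad s.t.\ x\in\{-1,1\}^n. \tag{1}$$

The diagonal of $Q$ contributes a constant, so we take it to be zero. Kamath and Karmarkar [5] enclose the cube in an ellipsoid and arrive at the bound $f_{min}\ge-b(Q)$, where

$$b(Q)=\min\{tr(Q-Z)\mid Z\text{ diagonal},\ Q-Z\succeq0\}. \tag{2}$$

They compute it by an interior point method and ask how good it is.

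Put $a(Q)=-f_{min}$. For a graph $G$, let $\mathcal S(G)$ be the set of symmetric matrices whose nonzero entries lie on edges of $G$. The quality of the bound on this sparsity pattern is the *Grothendieck constant*

$$K(G)=\max\{b(Q)/a(Q)\mid 0\ne Q\in\mathcal S(G)\}.$$

Graphs are finite and simple and have at least one vertex. We set $K(G)=0$ if $G$ has no edges. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute positive constants.

Let $\mathcal M(G)$ be the set of positive semidefinite matrices in $I+\mathcal S(G)$. We list eigenvalues in decreasing order and pad the list with zeros. Define

$$\theta(G)=\max_{M\in\mathcal M(G)}\lambda_1(M),\qquad \ell(G)=\lceil1+\ln\theta(G)\rceil .$$

Thus $\theta(G)$ is the Lovász number of the complement of $G$ [8].

For the complete graph, $K(K_n)\lesssim\ln n$ [4, 9, 11]. Alon, Makarychev, Makarychev and Naor [2] proved that this order is correct, and that

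$$K(G)\lesssim\ell(G) \tag{3}$$

for every graph. They asked whether $\theta$ also controls $K$ from below. Alon and Berger [1] obtained logarithmic lower estimates for random graphs, and for regular graphs whose nontrivial eigenvalues are all small in absolute value.

The general question has recently been answered in the negative [12, 13]. In particular, [13] shows:

> (∗) There are graphs with $K(G)\le2$ and $\theta(G)$ arbitrarily large.

We use (∗) only to produce examples. Our aim is to find out when (3) is sharp nevertheless, and what replaces it otherwise.

The *join* $G\vee H$ consists of disjoint copies of $G$ and $H$ and all the edges between them. It is the pattern of a problem with two fully coupled groups of variables. For an integer $\ell\ge1$ define

$$\beta_\ell(H)=\max\Big\{\beta>0\ \Big|\ \sum_{i=1}^{\ell}\min\{\lambda_i(M),\beta\}\ge\beta^2\ \text{ for some }M\in\mathcal M(H)\Big\}. \tag{4}$$

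The maximum exists by compactness, and $1\le\beta_\ell(H)\le\ell$.

**Theorem 2.1 Formula for a join**
*Let $G,H$ be graphs and let $\ell=\ell(G)$. Then $K(G\vee H)\gtrsim\beta_\ell(H)$. If the two graphs are named so that $\theta(G)\ge\theta(H)$, then*
$$K(G\vee H)\asymp K(G)+\beta_\ell(H).$$

**Theorem 2.2 Explicit cases**
*Let $G$ be any graph and let $\ell=\ell(G)$.*

*(a) If $\theta(G)\ge\theta(H)\ge\ln^2\theta(G)$, then $K(G\vee H)\asymp\ell(G\vee H)$. In particular $K(G\vee G)\asymp\ell(G)$.*

*(b) If $H$ is a complete $k$-partite graph with $r$ vertices and equal parts, and $1\le k\le\theta(G)$, then*
$$K(G\vee H)\asymp K(G)+\min\{\sqrt r,\ \sqrt{k\ell},\ \ell\}.$$

*(c) For every $r\ge1$,*
$$K(G\vee K_r)\asymp K(G)+\min\{\sqrt r,\ \ln(\theta(G)+r)\}.$$

By (c), adding $\ell(G)^2$ universal vertices makes (3) sharp for every graph. For the graphs in (∗), adding $o(\ell(G)^2)$ vertices does not suffice.

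For those same graphs, $K(G\vee K_1)$ is bounded. By (b) with $k=1$, the constant becomes unbounded when the added vertex is replaced by $\ell(G)$ nonadjacent copies. So no parameter that is unchanged by duplicating a vertex can tell whether $K$ is bounded. This excludes $\theta$, the clique number and every variant of the chromatic number that is monotone under homomorphisms.

The next two theorems concern graphs that need not be joins.

**Theorem 2.3 Dense graphs**
*If $G$ has $n$ vertices and minimum degree at least $\delta n$, where $0<\delta<1$, then*
$$K(G)\gtrsim\min\Big\{\ln\theta(G),\ \sqrt{\ln\theta(G)/\ln(1/\delta)}\Big\}.$$
*For every $\delta\ge1/2$ there are such graphs, with $\theta$ arbitrarily large, for which the two sides agree up to an absolute constant factor.*

**Theorem 2.4 Expanding graphs**
*Let $G$ be vertex-transitive of degree $d\ge1$. Suppose that its second largest adjacency eigenvalue is at most $\lambda d$, where $\lambda\ge0$. Then*
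$$K(G)\gtrsim\frac{\ell(G)}{1+\lambda\,\ell(G)}.$$
*Hence (3) is sharp for such graphs when $\lambda\lesssim1/\ell(G)$.*

The last theorem says that $G\vee G$ behaves like a clique on nearly $\theta(G)$ vertices, even when it contains no large clique.

**Theorem 2.5 Embedding arbitrary forms**
*Let $N\ge2$ and $N\ln N\le\theta(G)-1$, and put $\epsilon=\sqrt{N\ln N/(\theta(G)-1)}$. For every $Q\in\mathcal S(K_N)$ there is a random $Q'\in\mathcal S(G\vee G)$ with*
$$E|a(Q')-a(Q)|\lesssim\epsilon\,a(Q),\qquad E|b(Q')-b(Q)|\lesssim\epsilon\,b(Q).$$
*Given the pair $(w,B)$ of Lemma 3.2, which depends only on $G$, the matrix $Q'$ can be sampled with polynomially many arithmetic operations.*

Several of our tools are borrowed. Rounding by truncated Gaussians comes from [2, 4, 9, 11]. The principle that a bounded and nearly linear function in high dimension must be small underlies the known gap examples for complete graphs [2, 3, 6]. Random labels on the vertices were used in [1].

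## 3 Properties of the Graph Parameters

### 3.1 The Bound and the Lovász Number

Let $e$ be the vector of ones. For vectors $y_v$ in a Hilbert space write $Q[y]=\sum_{u,v}Q_{uv}\langle y_u,y_v\rangle$. A form with zero diagonal is affine in each variable. This fact and semidefinite duality give

$$a(Q)=\max_{\|x\|_\infty\le1}(-x^TQx),\qquad b(Q)=\max_{|y_v|\le1}(-Q[y]). \tag{5}$$

In particular $a$ does not increase on passing to a principal submatrix. Also, $K$ does not increase on passing to a subgraph.

Rescaling the definition of $\theta$ gives the following inequality. If $\Delta$ is diagonal, $Q\in\mathcal S(G)$ and $\Delta+Q\succeq0$, then
$$\Delta+Q\preceq\theta(G)\Delta. \tag{6}$$
The largest eigenvalue of a positive semidefinite block matrix is at most the sum of those of its diagonal blocks. Hence $\theta(G\vee H)\le\theta(G)+\theta(H)$. By Gershgorin's theorem, $\theta(G)-1$ is at most the maximum degree.

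**Lemma 3.1 Bilinear estimate**
*If $Q\in\mathcal S(G)$, and $|p_v|\le s$ and $|q_v|\le t$ for all $v$, then*
$$\Big|\sum_{u,v}Q_{uv}\langle p_u,q_v\rangle\Big|\le st\,\theta(G)\,b(Q).$$

**Proof:**
We may take $s=t=1$. By (2) and (6), $Q\preceq(\theta(G)-1)\Delta$ for a diagonal $\Delta\succeq0$ of trace $b(Q)$. So $Q[y]$ lies between $-b(Q)$ and $(\theta(G)-1)b(Q)$ whenever all $|y_v|\le1$. The sum in the lemma equals $Q[(p+q)/2]-Q[(p-q)/2]$. ∎

**Lemma 3.2 Weights on the vertices**
*Let $\theta=\theta(G)>1$ and $\tau=\theta-1$. There are a probability vector $w$ and a matrix $B\in\mathcal S(G)$ such that, with $W=diag(w)$,*
$$B\succeq ww^T-W/\tau,\qquad e^TBe=1. \tag{7}$$
*Moreover $w_v\le1/\theta$, and $\theta(G[U])\ge\theta\,w(U)$ for every nonempty set $U$ of vertices. If $G$ is vertex-transitive, $w$ can be taken uniform.*

**Proof:**
Take $M\in\mathcal M(G)$ with a unit eigenvector $u$ of eigenvalue $\theta$, so that $M\succeq\theta uu^T$. Put $w_v=u_v^2$. Restricting this inequality to $U$ gives $\theta(G[U])\ge\theta w(U)$. A single vertex gives $w_v\le1/\theta$.

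The matrix $\hat M=diag(u)\,M\,diag(u)$ has diagonal $w$. It satisfies $\hat M\succeq\theta ww^T$ and $e^T\hat Me=\theta$. So $B=(\hat M-W)/\tau$ satisfies (7).

All these properties survive averaging over the automorphisms of $G$, since $w\mapsto ww^T$ is convex in the semidefinite order. ∎

### 3.2 Estimates of the Spectral Parameter

**Lemma 3.3 Size of $\beta_\ell$**
*Let $H$ have $r$ vertices.*

1. $\beta_\ell(H)\le\min\{\ell,\sqrt r,\sqrt{\ell\,\theta(H)}\}$.
2. $\beta_D(H)\ge(D/\ell)\,\beta_\ell(H)$ *for* $1\le D\le\ell$.
3. $\beta_\ell(H)\gtrsim\min\{\ell,\sqrt{\theta(H)}\}$.
4. *If $H$ contains $p\le\ell$ disjoint cliques of size $k$, then* $\beta_\ell(H)\ge\frac12\min\{\ell,\sqrt{pk}\}$.

**Proof:**
For part 1, the sum in (4) is at most each of $\ell\beta$, $tr\,M=r$ and $\ell\,\theta(H)$.

For part 2, keeping only the first $D$ terms of the sum retains at least a fraction $D/\ell$ of it. So does replacing $\beta$ by $(D/\ell)\beta$.

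For part 3, let $d=\lfloor\min\{\ell,\sqrt{\theta(H)/2}\}\rfloor$. Since $\beta_\ell\ge1$, we may assume $d\ge1$. The weights of Lemma 3.2 for $H$ are at most $1/(2d)$. So we can greedily form $d$ disjoint sets, each of weight between $1/(2d)$ and $1/d$. Each of them induces a graph with $\theta\ge\theta(H)/(2d)\ge d$. Some block diagonal member of $\mathcal M(H)$ therefore has $d$ eigenvalues that are at least $d$. Hence $\beta_\ell(H)\ge d$.

For part 4, let $t=\min\{\ell,\sqrt{pk}\}$. We take $M$ block diagonal, with blocks of ones on disjoint cliques. If $k\le t$, the given cliques yield $\sum_{i\le\ell}\min\{\lambda_i,t\}\ge pk\ge t^2$. If $k>t$, cut them into cliques of size $\lfloor t\rfloor\ge t/2$. There are at least $pk/(2t)\ge t/2$ of these, so $\beta=t/2$ is admissible in (4). ∎

## 4 Analysis of a Join

### 4.1 The Lower Estimate

Let $J$ be a graph with at least one edge, and let $K=K(J)$. For any vectors with $|y_v|\le1$ there is a random $x\in\{-1,1\}^{V(J)}$ such that

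$$E\,x_ux_v=\langle y_u,y_v\rangle/K\qquad\text{for every edge }uv. \tag{8}$$

Indeed, otherwise a separating hyperplane would give $Q\in\mathcal S(J)$ with $Q[y]/K<-a(Q)$. This contradicts (5) and the definition of $K$.

We shall apply (8) to random vectors. In $R^D$, take a $1$-net of the unit sphere with at most $3^D$ points. Close it under sign changes and cyclic shifts of the coordinates. The resulting set $\Omega$ has at most $12^D$ points. For $g$ uniform in $\Omega$ and any $\psi\in R^D$,

$$E\,gg^T=I/D,\qquad \max_{h\in\Omega}\langle\psi,h\rangle\ge|\psi|/2. \tag{9}$$

**Lemma 4.1 The linear part is bounded**
*Let $G$ be a subgraph of $J$, and let $D\ge1$ satisfy $144^D\le\tau=\theta(G)-1$. Take $w$ from Lemma 3.2 for $G$. Give the vertices of $G$ independent uniform vectors $y_v=g_v\in\Omega$. Give the other vertices fixed vectors in the unit ball of $R^D$. Conditionally on $g=(g_v)$, let $x$ satisfy (8). Then*
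$$\psi=D\sum_{v\in V(G)}w_vx_vg_v\qquad\text{satisfies}\qquad E|\psi|^2\le36 .$$

**Proof:**
For $h\in\Omega$ define
$$\phi_h(g)=|\Omega|\,\mathbf 1[g=h]-D\langle g,h\rangle .$$
By (9), $E\,\phi_h(g)g=0$ and $E\,\phi_h(g)^2=|\Omega|-D$.

Put $z_v=x_v\phi_h(g_v)$ and $\eta_h=w^Tz$. On an edge $uv$ of $G$, condition (8) and the independence of $g_u,g_v$ give
$$E\,z_uz_v=|E\,\phi_h(g)g|^2/K=0 .$$
Hence $E\,z^TBz=0$, and (7) gives $E\,\eta_h^2\le|\Omega|/\tau$.

Next let $m_h=|\Omega|\sum_{v:\,g_v=h}w_v$. This variable has mean $1$. Its variance is at most $|\Omega|\sum_vw_v^2\le|\Omega|/\tau$. Now
$$\langle\psi,h\rangle=|\Omega|\sum_{v:\,g_v=h}w_vx_v-\eta_h\le1+|m_h-1|+|\eta_h| .$$
By (9),
$$|\psi|/2\le1+\Big(\sum_h(m_h-1)^2\Big)^{1/2}+\Big(\sum_h\eta_h^2\Big)^{1/2}.$$
Each of the two sums has expectation at most $|\Omega|^2/\tau\le1$. The triangle inequality in $L_2$ completes the proof. ∎

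**Lemma 4.2 Lower estimate**
*For all graphs $G,H$ we have $K(G\vee H)\gtrsim\beta_{\ell(G)}(H)$.*

**Proof:**
Let $K=K(G\vee H)\ge1$. If $\theta(G)<145$, then $\beta_{\ell(G)}(H)\le\ell(G)$ is bounded and we are done.

Otherwise let $D=\lfloor\log_{144}(\theta(G)-1)\rfloor$. Then $1\le D\le\ell(G)$ and $D\asymp\ell(G)$. By part 2 of Lemma 3.3, it is enough to show that $\beta=\beta_D(H)$ is at most $37K$.

Take $M\in\mathcal M(H)$ attaining $\beta$. Let $u_i$ be orthonormal eigenvectors for its eigenvalues $\lambda_i$. In what follows, $i$ ranges over the indices $i\le D$ with $\lambda_i>0$, and all other coordinates in $R^D$ are zero. Put
$$\mu_i=\min\{\lambda_i,\beta\},\qquad \sigma=\sum_i\mu_i\ge\beta^2 .$$
For $j\in V(H)$ define
$$p_j=\big(\mu_iu_i(j)/\sqrt{\lambda_i}\big)_i,\qquad\rho_j=|p_j|,\qquad y_j=p_j/\rho_j ,$$
with $y_j=0$ if $\rho_j=0$.

Apply Lemma 4.1 to $J=G\vee H$ with these vectors. Every $j\in V(H)$ is adjacent to all of $G$, so (8) and (9) give
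$$E\,x_j\psi=y_j/K .$$

Let $z_j=\rho_jx_j$ and $\xi=(\sqrt{\lambda_i}\,u_i^Tz)_i$. Then
$$E\langle\xi,\psi\rangle=\frac1K\sum_i\sum_j\mu_iu_i(j)^2=\frac\sigma K .$$
On the other hand $|\xi|^2\le z^TMz$. Every nonzero off-diagonal entry of $M$ lies on an edge, so (8) gives
$$E|\xi|^2\le\sum_j\rho_j^2+\frac1K\sum_{j,k}M_{jk}\langle p_j,p_k\rangle=\sum_i\frac{\mu_i^2}{\lambda_i}+\frac1K\sum_i\mu_i^2\le\sigma\Big(1+\frac\beta K\Big).$$
By the Cauchy–Schwarz inequality, $\sigma^2/K^2\le36\,\sigma(1+\beta/K)$. Since $\sigma\ge\beta^2$, we get $(\beta/K)^2\le36(1+\beta/K)$. Hence $\beta\le37K$. ∎

### 4.2 The Upper Estimate

We shall round a vector solution. The edges between $G$ and $H$ cannot be treated on their own, because rounding them creates correlations inside $G$ and $H$. We must arrange that the correlations still missing inside each graph form a positive semidefinite matrix. The next lemma makes this possible.

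Write $\|\Sigma\|_{(\ell)}$ for the sum of the $\ell$ largest eigenvalues of a matrix $\Sigma\succeq0$. This quantity is monotone, convex and subadditive.

**Lemma 4.3 Choice of a covariance**
*Let $Y$ have rows $y_j$, $j\in V(H)$, with $|y_j|\le1$. Let $\beta=\beta_\ell(H)$. There are symmetric matrices $\Sigma$ and $\Phi$ such that*
$$0\prec\Sigma\preceq I,\qquad\|\Sigma\|_{(\ell)}\le3\beta,\qquad\Phi\succeq Y(\Sigma^{-1}-I)Y^T,$$
*every diagonal entry of $\Phi$ equals $2\beta$, and $\Phi$ vanishes on the edges of $H$.*

**Proof:**
If $\beta=\ell$, take $\Sigma=I$ and $\Phi=2\beta I$. So assume $\beta<\ell$.

Let $\mathcal P$ be the set of positive semidefinite matrices of trace one whose off-diagonal part lies in $\mathcal S(H)$. Let
$$\mathcal C=\{\Sigma\mid\tfrac{\beta}{2\ell}I\preceq\Sigma\preceq I,\ \|\Sigma\|_{(\ell)}\le3\beta\}.$$
We first show that for each $P\in\mathcal P$ there is $\Sigma\in\mathcal C$ with
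$$tr\big(PY(\Sigma^{-1}-I)Y^T\big)\le2\beta. \tag{10}$$

Write $P=RMR$, where $R=diag(\sqrt{P_{jj}})$ and $M\in\mathcal M(H)$. The matrix $A=RY$ has Frobenius norm at most $1$. Since $\beta$ is maximal in (4), continuity gives
$$\sum_{i\le\ell}\min\{\lambda_i(M),\beta\}\le\beta^2 .$$
So at most $\beta<\ell$ eigenvalues of $M$ reach $\beta$, and $\lambda_\ell(M)\le\beta^2/\ell$.

Split the spectral decomposition as $M=M_1+M_2+M_3$. Here $M_1$ takes the eigenvalues that are at least $\beta$, $M_2$ takes the others among the first $\ell$, and $M_3$ takes the rest. Then
$$rank\,M_1\le\beta,\qquad tr\,M_2\le\beta^2,\qquad\|M_3\|\le\beta^2/\ell .$$

Put $N_i=A^TM_iA$, and let $F$ be the orthogonal projection onto the kernel of $N_1$. The trace of $(FN_2F)^{1/2}$ is the nuclear norm of $M_2^{1/2}AF$. It is therefore at most $\|M_2^{1/2}\|_F\|A\|_F\le\beta$. Define
$$S=(FN_2F)^{1/2}+\tfrac\beta\ell I,\qquad\Sigma=(I+FS^{-1})^{-1}.$$

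The matrices $S$ and $F$ commute. Thus $\Sigma$ is the identity on the range of $N_1$, and equals $S(I+S)^{-1}$ on its kernel. This gives $\frac{\beta}{2\ell}I\preceq\Sigma\preceq I$ and $\Sigma\preceq(I-F)+S$. Hence $\|\Sigma\|_{(\ell)}\le3\beta$, and $\Sigma\in\mathcal C$. The left side of (10) equals
$$tr(FN_2FS^{-1})+tr(FN_3FS^{-1})\le\beta+\frac\ell\beta\cdot\frac{\beta^2}\ell=2\beta .$$

The sets $\mathcal P$ and $\mathcal C$ are compact and convex. The left side of (10) is continuous, linear in $P$ and convex in $\Sigma$. By the minimax theorem, one $\Sigma\in\mathcal C$ satisfies (10) for all $P\in\mathcal P$.

Fix this $\Sigma$ and put $X=Y(\Sigma^{-1}-I)Y^T$. The program $\max_{P\in\mathcal P}tr(PX)$ is strictly feasible, so its dual attains the same value. A dual solution is a matrix $\Phi\succeq X$ that vanishes on the edges and has a constant diagonal, here at most $2\beta$. We raise the diagonal to $2\beta$. ∎

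**Lemma 4.4 Upper estimate**
*If $\theta(G)\ge\theta(H)$, then $K(G\vee H)\le2K(G)+2K(H)+820\,\beta_{\ell(G)}(H)$.*

**Proof:**
Put $\ell=\ell(G)$ and $\beta=\beta_\ell(H)$. Let $Q\in\mathcal S(G\vee H)$ have diagonal blocks $Q_G$ and $Q_H$. Choose vectors $y$ in the unit ball of a Euclidean space with $-Q[y]=b(Q)$. Take $\Sigma$ and $\Phi$ from Lemma 4.3 for the vectors on $H$.

*The rounding.* Let $\gamma,\eta,\zeta$ be independent centered Gaussian vectors with covariances $\Sigma$, $I$ and $\Phi-Y(\Sigma^{-1}-I)Y^T$ respectively. Put
$$t=Y(\Sigma^{-1}-I)^{1/2}\eta+\zeta,\qquad s_j=\sqrt{\pi\beta}\ \mathrm{sign}(t_j),\qquad\gamma'=(\Sigma-\Sigma^2)^{1/2}\eta .$$
The covariance of $t$ is $\Phi$. So $s_j$ and $s_k$ are independent, with mean zero, whenever $jk$ is an edge of $H$. Since $t_j$ has variance $2\beta$, we have $E\,t_js_j=E\,t_j^2$. Gaussian regression on $t_j$ then gives
$$E\,\gamma's_j=E\,\gamma't_j=(I-\Sigma)y_j .$$

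Define a random real vector $x$ by
$$x_v=\langle y_v,\gamma+\gamma'\rangle\quad(v\in V(G)),\qquad x_j=\langle y_j,\gamma\rangle+s_j\quad(j\in V(H)).$$
On the edges across the join, inside $G$ and inside $H$ we get, respectively,
$$E\,x_vx_j=\langle y_v,y_j\rangle,\qquad E\,x_ux_v=y_u^T(2\Sigma-\Sigma^2)y_v,\qquad E\,x_jx_k=y_j^T\Sigma y_k .$$
Therefore
$$Q[y]=E\,x^TQx+Q_G[(I-\Sigma)y]+Q_H[(I-\Sigma)^{1/2}y].$$
The vectors in the last two terms lie in the unit ball. By (5),
$$b(Q)\le-E\,x^TQx+(K(G)+K(H))\,a(Q). \tag{11}$$

*The truncation.* Let $\omega$ be either $\gamma+\gamma'$ or $\gamma$. Its covariance is at most $I$ and at most $2\Sigma$. Write $\omega=\omega_1+\omega_2$, where $\omega_1$ is the component along the top $\ell$ eigenvectors of the covariance. Then $E|\omega_1|^2\le6\beta$. Each $\langle y_v,\omega_2\rangle$ has variance at most $6\beta/\ell\le6$.

Obtain $\tilde x$ from $x$ by truncating each term $\langle y_v,\omega_2\rangle$ to $[-T,T]$, where $T^2=120\beta$. Then
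$$E\|\tilde x\|_\infty^2\le3(12\beta+120\beta+\pi\beta)\le410\beta .$$
By (5), $-E\,\tilde x^TQ\tilde x\le410\beta\,a(Q)$.

A centered Gaussian $Z$ of variance $\nu$ satisfies $E(|Z|-T)_+^2\le2\nu\exp(-T^2/2\nu)$. Hence, at every vertex of the join,
$$\|x_v-\tilde x_v\|_{L_2}\le3.5\exp(-5\ell).$$
Also $\|x_v\|_{L_2}\le1+\sqrt{\pi\beta}\le3\sqrt\ell$, so $\|x_v+\tilde x_v\|_{L_2}\le7\sqrt\ell$.

Finally $\theta(G\vee H)\le2\theta(G)\le\exp(\ell)$. Lemma 3.1, applied in $L_2$ to $x-\tilde x$ and $x+\tilde x$, gives
$$|E\,x^TQx-E\,\tilde x^TQ\tilde x|\le24.5\sqrt\ell\,\exp(-4\ell)\,b(Q)\le b(Q)/2 .$$
Substituting in (11) proves the lemma. ∎

### 4.3 Proofs of the Formulas

**Proof of Theorem 2.1:**
The lower estimates follow from Lemma 4.2 and from $K(G\vee H)\ge K(G)$. Now let $\theta(H)\le\theta(G)$. By (3) and part 3 of Lemma 3.3,
$$K(H)\lesssim\ell(H)\lesssim\min\{\ell(G),\sqrt{\theta(H)}\}\lesssim\beta_{\ell(G)}(H).$$
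So Lemma 4.4 gives the upper estimate. ∎

**Proof of Theorem 2.2:**
In (a) we have $\sqrt{\theta(H)}\ge\max\{1,\ln\theta(G)\}\gtrsim\ell$. Thus $\beta_\ell(H)\gtrsim\ell\asymp\ell(G\vee H)$ by part 3 of Lemma 3.3. Theorem 2.1 and (3) now give the claim. The case $H=G$ is covered because $\theta\ge\ln^2\theta$ for all $\theta\ge1$.

In (b) we have $\theta(H)\le k$, and $H$ contains $r/k$ disjoint cliques of size $k$. Apply parts 1 and 4 of Lemma 3.3, the latter with $p=\min\{r/k,\ell\}$. They give $\beta_\ell(H)\asymp\min\{\sqrt r,\sqrt{k\ell},\ell\}$.

For $r\le\theta(G)$, part (c) is the case $k=r$ of (b). For $r>\theta(G)$, both sides are of order $\ln r$, by (3) and the estimate $K(K_r)\gtrsim\ln r$ of [2]. ∎

## 5 Generalizing the Method

### 5.1 Dense Graphs

We shall find a join inside a dense graph that keeps a power of its Lovász number.

**Proof of Theorem 2.3:**
Let $t=\ln\theta(G)$, so that $n\ge\exp(t)$. Since $K(G)\ge1$, we may assume that $t$ exceeds a large absolute constant and that $\ln(1/\delta)\le t/10$. Take $w$ from Lemma 3.2.

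We choose $p\le t/2$ disjoint cliques of size $k$, one vertex at a time. Let $U$ be the set of common neighbours of the vertices chosen so far. Initially $w(U)=1$.

*Case 1: $\delta\le7/8$.* Take $k=1$ and $p=\lfloor t/(3\ln(2/\delta))\rfloor$. Every vertex has at least $\delta n-p\ge\delta n/2$ neighbours that are not yet chosen. By averaging, some next vertex keeps at least a fraction $\delta/2$ of $w(U)$.

*Case 2: $\delta>7/8$.* Put $\kappa=1-\delta$. Take $k=\lfloor\min\{1/(4\kappa),t\}\rfloor$ and $p=\lfloor t/2\rfloor$. At least $n-k\kappa n-pk\ge n/2$ unused vertices extend the current clique. Any given vertex fails to be adjacent to at most $\kappa n$ of them. So some choice keeps at least a fraction $1-2\kappa\ge\exp(-4\kappa)$ of $w(U)$.

In both cases we finish with $w(U)\ge\exp(-t/2)$ and
$$pk\gtrsim\min\{t^2,\ t/\ln(1/\delta)\}.$$
By Lemma 3.2, $\ell(G[U])\ge t/2\ge p$. The graph $G$ contains the join of $G[U]$ with the union of the chosen cliques. Lemma 4.2 and part 4 of Lemma 3.3 give $K(G)\gtrsim\min\{t,\sqrt{pk}\}$, as required.

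For sharpness, let $\delta\ge1/2$ and $k=\lceil\delta/(1-\delta)\rceil\asymp1/\ln(1/\delta)$. Take $G_0$ from (∗) with $\theta(G_0)\ge\max\{k,2\}$. Join it to the complete $k$-partite graph whose parts have size $|V(G_0)|$. Every vertex of the result is adjacent to at least a fraction $k/(k+1)\ge\delta$ of all vertices. By Theorem 2.2(b), its Grothendieck constant is at most a constant times $\min\{\ell(G_0),\sqrt{k\,\ell(G_0)}\}$. ∎

### 5.2 Expanding Graphs

In Lemma 4.2 the graph $H$ forced $\psi$ to be large. An expanding graph can do this with its own edges.

**Proof of Theorem 2.4:**
Let $K=K(G)$ and $\tau=\theta(G)-1\le d$. As before we may assume $\tau\ge144$. Put $D=\lfloor\log_{144}\tau\rfloor\asymp\ell(G)$. Apply Lemma 4.1 with $J=G$ and $w=e/n$.

Let $C$ be the adjacency matrix divided by $dn$, and let $R$ be the positive semidefinite part of $C-ww^T$. Then
$$C\preceq ww^T+R,\qquad\|R\|\le\lambda/n,\qquad tr\,R\le\sqrt n\,\|C\|_F=d^{-1/2}\le12^{-D}.$$
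Write $R_{uv}=\langle r_u,r_v\rangle$. By (8) and (9),
$$\frac DK=D^2\,E\sum_{u,v}C_{uv}x_ux_v\langle g_u,g_v\rangle\le E|\psi|^2+D^2\,E\,X^2, \tag{12}$$
where
$$X=\max_{z\in\{-1,1\}^n}\Big\|\sum_vz_vr_vg_v^T\Big\|_F=\max_{\|T\|_F\le1}\sum_v|r_v^TTg_v| .$$

For a fixed $T$, the last sum has expectation at most $D^{-1/2}\sum_v|T^Tr_v|\le\sqrt{\lambda/D}$.

To bound the largest deviation from this expectation, introduce independent random signs $\varepsilon_v$. By symmetrization, its $L_2$ norm is at most twice that of $\max_T|\sum_v\varepsilon_v|r_v^TTg_v||$. By the contraction principle, removing the inner absolute values costs at most another factor $2$ [7, Lemma 6.3 and Theorem 4.12]. Hence
$$\|X\|_{L_2}\le\sqrt{\lambda/D}+4\Big(E\Big\|\sum_v\varepsilon_vr_vg_v^T\Big\|_F^2\Big)^{1/2}=\sqrt{\lambda/D}+4\sqrt{tr\,R}.$$
Now (12) and Lemma 4.1 give
$$D/K\le36+2\lambda D+32D^2\,12^{-D}\le39+2\lambda D .$$
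This is the desired estimate. ∎

### 5.3 Embedding an Arbitrary Problem

A feasible point of (2) writes $Q$ as a difference of two positive semidefinite matrices. We shall place the first on the edges inside the two copies of $G$, and the second on the edges between them.

**Proof of Theorem 2.5:**
Let $\tau=\theta(G)-1$ and take $(w,B)$ from Lemma 3.2. On the vertices of $G\vee G$ define
$$\hat w=\tfrac12\begin{pmatrix}w\\w\end{pmatrix},\qquad\hat B=\tfrac12\begin{pmatrix}B&0\\0&B\end{pmatrix},\qquad C=\tfrac12\begin{pmatrix}0&ww^T\\ww^T&0\end{pmatrix}.$$
Both matrices lie in $\mathcal S(G\vee G)$, and the entries of each sum to $1$. From (7) and the inequalities $st\le(s+t)^2/4\le(s^2+t^2)/2$ we get
$$C\preceq\hat w\hat w^T\preceq\hat B+diag(\hat w)/\tau. \tag{13}$$

We may assume $Q\ne0$. Use the algorithm of [5] to write $Q=P-\Delta$ with $P\succeq0$, $\Delta$ diagonal and $tr\,P\le2b(Q)$. Then $\Delta\succeq0$ is the diagonal of $P$. Give the vertices independent uniform labels $i(v)\in\{1,\dots,N\}$, and set
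$$Q'_{uv}=N^2\big(\hat B_{uv}P_{i(u)i(v)}-C_{uv}\Delta_{i(u)i(v)}\big).$$

For any scalars or vectors $y_1,\dots,y_N$, the assignment $x_v=y_{i(v)}$ satisfies $E\,Q'[x]=Q[y]$. Taking $y$ optimal gives
$$E\,a(Q')\ge a(Q),\qquad E\,b(Q')\ge b(Q). \tag{14}$$

Conversely, let $x_v$ be scalars or vectors with $|x_v|\le1$. Put
$$y_k=N\sum_{v:\,i(v)=k}\hat w_vx_v,\qquad m=\max_k\,N\sum_{v:\,i(v)=k}\hat w_v .$$
Then $|y_k|\le m$ and $m\ge1$. By (13) and the Schur product theorem,
$$Q'[x]\ge P[y]-\Delta[y]-\frac{N^2}\tau\sum_v\hat w_vP_{i(v)i(v)}\ge Q[y]-\frac{2Nm}{\tau}\,b(Q).$$
Since $b(Q)\lesssim a(Q)\ln N$, it follows that
$$a(Q')-a(Q)\lesssim(m^2-1+m\epsilon^2)\,a(Q), \tag{15}$$
and the same holds with $b$ in place of $a$.

Each sum in the definition of $m$ has mean $1$. Its terms and its variance are at most $N/\tau$. By Bernstein's inequality,
$$\Pr(m-1>t)\le N\exp\Big(-\frac{t^2\ln N}{2\epsilon^2(1+t)}\Big).$$
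As $\epsilon\le1$, this gives $E(m-1)^2\lesssim\epsilon^2$. So the factor in (15) has expectation $O(\epsilon)$.

By (14), $E|a(Q')-a(Q)|\le2E(a(Q')-a(Q))_+$, and likewise for $b$. This proves the theorem. ∎

Suppose that $G$ has $n$ vertices, that $\theta(G)\ge n^{c}$ for a fixed $c>0$, and that $(w,B)$ is given. Then any method for estimating $f_{min}$ on the pattern $G\vee G$ yields a randomized method for unrestricted forms in $n^{c}/\ln^2n$ variables, with the same ratio up to a factor $1+o(1)$. For unrestricted forms, a ratio of $(\log n)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions [10].

## 6 Conclusions

We have found, up to an absolute constant, how the quality of the semidefinite bound behaves when two sparsity patterns are fully coupled. The Lovász number does not determine the Grothendieck constant of a graph. It does determine its order once $O(\log^2\theta)$ universal vertices are added, and for the very dense and the expanding graphs of Theorems 2.3 and 2.4.

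We have not tried to optimize the constants. The formula does not evaluate $K(G)$ when the complement of $G$ is connected, and a description valid for all graphs remains open. By Theorem 2.2, any such description must be sensitive to the duplication of vertices.
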